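\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\setlist[enumerate]{label={\rm \roman*)}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}

\title{\bf The complexity hierarchy of cellular density estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
In a cellular density estimate of complexity $\kappa$, a dyadic interval decides whether to split from the numbers of data points in its $\kappa$ equal parts. It knows neither its depth nor the sample size $n$. We ask what each value of $\kappa$ can achieve when the leaves may fit polynomials of any fixed degree. For a closed convex class of densities that is stable under zooming, the answer is governed by the largest $k<\kappa$ for which the $k$-th derivative has one sign throughout the class. If $k=0$, no estimate has $L_1$ error $o(1/\log n)$. If $k\ge1$ and some higher derivative also has one sign, the optimal rate is exactly $n^{-s_k}$, where $s_k=(\sqrt{k^2+2k}-k)/2$. Otherwise the classical rate $n^{-k/(2k+1)}$ is attained. For example, complexities one, two and three have optimal rates $1/\log n$, $n^{-(\sqrt3-1)/2}$ and $n^{-2/5}$ on bounded decreasing convex densities. On unimodal densities the optimal rate is $1/\log n$ at every complexity.

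\smallskip
\noindent{\bf MSC2020 subject classification.} Primary 62G07, 62C20; secondary 68Q87.

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with unknown density $f$ on $[0,1]$. Devroye and Hamdan (2022) \cite{DH} estimate $f$ on a partition obtained by repeated halving, in which each interval, or cell, chooses on its own whether to split. Their estimate has \emph{complexity} $\kappa$ if this choice is a possibly randomized function of the counts $N_1,\dots,N_\kappa$ in the $\kappa$ equal parts of the cell. They show that complexity one allows universal consistency, and that complexity two gives the minimax rate $n^{-1/3}$ for bounded monotone densities. They suggest that linear fits in the leaves should exploit extra smoothness, and they name convex, concave, log-convex, log-concave and unimodal densities as further targets.

We ask whether $\kappa$ measures a real resource. What is the best rate over \emph{all} rules of complexity $\kappa$, and what does one more count buy? Table~\ref{tab} gives some of the answers. Each entry is an upper bound with a matching lower bound.

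\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
Bounded densities that are & $\kappa=1$ & $\kappa=2$ & $\kappa=3$ & $\kappa=4$\\
\midrule
decreasing & $1/\log n$ & $n^{-1/3}$ & $n^{-1/3}$ & $n^{-1/3}$\\
convex; concave; log-convex & $1/\log n$ & $1/\log n$ & $n^{-2/5}$ & $n^{-2/5}$\\
decreasing and convex & $1/\log n$ & $n^{-(\sqrt3-1)/2}$ & $n^{-2/5}$ & $n^{-2/5}$\\
completely monotone & $1/\log n$ & $n^{-(\sqrt3-1)/2}$ & $n^{-(\sqrt2-1)}$ & $n^{-(\sqrt{15}-3)/2}$\\
unimodal & $1/\log n$ & $1/\log n$ & $1/\log n$ & $1/\log n$\\
\bottomrule
\end{tabular}
\caption{Optimal $L_1$ rates at complexity $\kappa$.}\label{tab}
\end{table}

Here is the idea behind the exponent $(\sqrt3-1)/2=0.366\ldots$. Suppose that a rule of complexity two has error $n^{-s}$ on decreasing convex densities. A cell with $N$ points, whose two counts differ by a fraction $\delta$, might be the root for a density that is at distance about $\delta$ from the available polynomials. So it has to split when $\delta\gg N^{-s}$. Now run the rule on a linear density. A cell of length $h$ has $\delta\approx h$ and $N\approx nh$, so splitting goes on until $h\approx n^{-s/(1+s)}$. At that depth the noise is $(nh)^{-1/2}=n^{-1/(2+2s)}$. This forces $s\le 1/(2+2s)$.

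Cellular trees and their randomized stopping rules are due to Biau and Devroye (2013) \cite{BD}. Splitting on differences of counts goes back to Devroye and Reddad (2019) \cite{DR}. They analyze idealized trees that apply first and second differences to the true probabilities. A rule of complexity four for concave densities is sketched without analysis in \cite{DH}, and several of our classes are listed in a lecture abstract of Devroye (2024) \cite{Dtalk}. For unrestricted estimates, the rate is $n^{-1/3}$ on monotone and unimodal densities (Birg\'e, 1997 \cite{Birge}) and $n^{-2/5}$ on convex ones (Devroye and Lugosi, 2001 \cite{DL}).

It is well known that a greedy tree can stop at a cell whose structure its test cannot see. Recent upper bounds exclude this by assumption (Xu, Cai and Tan, 2026 \cite{XCT}; Sha, Yu and Fong, 2026 \cite{SYF}). There are lower bounds for particular stopping rules \cite{XCT} and for greedy trees in high dimension (Tan, Klusowski and Balasubramanian, 2024 \cite{TKB}). We know of no earlier lower bound on the rates of all rules of a given complexity, apart from the minimax bounds that hold for every estimate.

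We state the results in the next two sections. We then prove the lower bounds and the upper bounds, leaving some technical proofs to the appendix.

\section{Optimal rates for shape classes}

A \emph{cell} is a dyadic sub-interval $C$ of $[0,1]$. It has length $\lambda(C)$, probability $p(C)=\int_Cf$, and holds $N(C)$ data points. Its $\kappa$ equal parts $C_1,\dots,C_\kappa$ hold $N_1,\dots,N_\kappa$ points. Each cell has an independent uniform $[0,1]$ variable $U_C$, its \emph{coin}. An \emph{estimate of complexity $\kappa$} has two ingredients.
\begin{itemize}
\item A function $\varphi$ that depends neither on $n$ nor on the cell. We say that $C$ \emph{stops} if $U_C\le\varphi(N_1,\dots,N_\kappa)$, and that it \emph{splits} otherwise. This is defined for every cell. The tree $T_n$ consists of the cells whose strict ancestors all split.
\item A leaf rule. On a leaf $C$, the estimate $f_n$ belongs to the space $\Pol_r$ of polynomials of degree at most $r$, where $r$ is fixed but arbitrary. It may be any measurable function of $n$, $C$ and the set of data points in $C$. At points that lie in no leaf, $f_n=0$.
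\end{itemize}
This includes the histograms of \cite{DH}. Some limit on the leaves is needed, or the root could stop and run an arbitrary estimate. For a class $\G$ of densities, put
\[
R_n(\G)=\sup_{f\in\G}\E\Big\{\int_0^1|f_n-f|\Big\}.
\]
We call $\rho_n$ the \emph{optimal rate} at complexity $\kappa$ if some estimate of that complexity has $R_n(\G)=O(\rho_n)$ and none has $R_n(\G)=o(\rho_n)$.

The \emph{zoom} of $f$ on an interval $I=[a,a+h]$ with $p(I)>0$ is the density $f_I(x)=hf(a+hx)/p(I)$ on $[0,1]$. A \emph{shape class} $\F$ is a convex, $L_1$-closed set of densities that contains all zooms of its members and at least one non-polynomial. Its \emph{sign set} $J$ consists of those $j\ge1$ for which either $f^{(j)}\ge0$ for all $f\in\F$, or $f^{(j)}\le0$ for all $f\in\F$. Derivatives are taken in the sense of distributions on $(0,1)$. The first four rows of Table~\ref{tab} come from shape classes with $J=\{1\}$, $\{2\}$, $\{1,2\}$ and $\{1,2,\dots\}$. We fix $B>1$ and write $\F_B=\{f\in\F:f\le B\}$.

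One family of deterministic rules gives all the polynomial rates. Let $1\le k<\kappa$ and $0<t\le1/2$, write $\nabla N_i=N_{i+1}-N_i$, and
\begin{equation}\label{rule}
\text{split $C$ when }\ |S(C)|>\gamma N(C)^{1-t},\qquad\text{where }\ S(C)=2^{-k}\sum_{i=1}^{\kappa-k}\nabla^kN_i .
\end{equation}
Here $\gamma$ is a sufficiently large constant that depends only on $\kappa$. On a leaf, we take the polynomial in $\Pol_{\kappa-1}$ whose integral over $C_i$ is $N_i/n$ for each $i$. It exists and is unique, because a polynomial with zero integral over every $C_i$ has $\kappa$ zeros.

\begin{thm}\label{main}
Let $\F$ be a shape class with sign set $J$, let $\kappa\ge1$, and put
\[
k=\max\{j\in J\cup\{0\}:j<\kappa\},\qquad s_k=\frac{\sqrt{k^2+2k}-k}{2}.
\]
The following hold for estimates of complexity $\kappa$ on $\F_B$.
\begin{enumerate}
\item If $k=0$, no estimate has $R_n(\F_B)=o(1/\log n)$. If moreover $J\neq\emptyset$, the optimal rate is $1/\log n$.
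\item If $k\ge1$, no estimate has $R_n(\F_B)=o(n^{-s_k})$. If moreover $J$ has an element larger than $k$, the optimal rate is $n^{-s_k}$, and rule \eqref{rule} with $t=s_k$ attains it.
\item If $k$ is the largest element of $J$, rule \eqref{rule} with $t=1/2$ has $R_n(\F_B)=O(n^{-k/(2k+1)})$. This is the optimal rate if $\F_B$ contains all densities in a $C^k$-neighbourhood of some smooth positive density.
\end{enumerate}
\end{thm}

Thus a polynomial rate is possible on a shape class if and only if $J$ has an element smaller than $\kappa$. No shape class, however smooth, can be estimated faster than $n^{-s_{\kappa-1}}$ at complexity $\kappa\ge2$. Completely monotone densities attain this limit for every $\kappa\ge 2$, so the hierarchy is strict at each level.

\begin{rem}
Any prescribed signs for the first $d$ derivatives are realized strictly by a polynomial density close to $1$. To see this, integrate $d$ times with large constants of the required signs, then scale and shift. Hence the condition in iii) holds for every class defined by finitely many sign conditions. It holds for log-convex densities too, around a multiple of $e^{bx^2}$ with $b>0$ small.
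\end{rem}

\section{Unimodal densities and adaptation}

Unimodal densities do not form a convex class, but the method applies to them.

\begin{thm}\label{uni}
For every $\kappa\ge1$, the optimal rate at complexity $\kappa$ on the unimodal densities bounded by $B$ is $1/\log n$.
\end{thm}

By Theorem~\ref{main}, linear leaves can improve on $n^{-1/3}$ at complexity two if the threshold $\sqrt N$ is raised. The next theorem shows that any such gain has a price, at every complexity. Let $\mathcal M_B$ be the class of non-increasing densities bounded by $B$, and let $\mathcal L_B$ consist of its linear members.

\begin{thm}\label{adapt}
Let $\kappa\ge2$ and $0<a\le1/3$. If an estimate of complexity $\kappa$ has $R_n(\mathcal M_B)=O(n^{-a})$, then
\[
\liminf_{n\to\infty}\ n^{(1-a)/2}R_n(\mathcal L_B)>0 .
\]
Rule \eqref{rule} with $k=1$ and $t=a/(1-a)$ attains both rates.
\end{thm}

In particular, an estimate with the minimax rate on monotone densities is no faster than $n^{-1/3}$ even on linear densities, whatever polynomials its leaves fit.

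\section{Decoys and lower bounds}

\subsection{Notation, setup and main propositions}

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to constants that do not depend on $n$, on the cell, or on the member of the class. Fix $\kappa$ and $r$. Let $Mg\in\mathbf R^\kappa$ be the vector of integrals of $g$ over the $\kappa$ equal parts of $[0,1]$. Distances between functions are in $L_1$. Given $f$, put $f_\theta=(1-\theta)f+\theta$, and let $\P_\theta$ refer to data drawn from $f_\theta$.

We say that a class $\G$ has \emph{decoys of order $k$} if there are $\eta>0$ and a non-uniform density $f$ with $1/2\le f\le2$ such that the following holds. For every $\theta\in[0,1/2]$ we have $f_\theta\in\G$, and for every cell $C$ some $g\in\G$ satisfies
\begin{equation}\label{decoy}
Mg=M(f_\theta)_C,\qquad \dist(g,\Pol_r)\ge\eta\,\lambda(C)^k .
\end{equation}
So $C$ looks exactly like the root for a density at which stopping is costly.

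\begin{prop}\label{lower}
Suppose that $\G$ has decoys of order $k$. Then no estimate of complexity $\kappa$ with leaves in $\Pol_r$ has $R_n(\G)=o(n^{-s_k})$ if $k\ge1$, or $R_n(\G)=o(1/\log n)$ if $k=0$.
\end{prop}

\begin{prop}\label{exist}
In the setting of Theorem~\ref{main}, $\F_B$ has decoys of order $k$ for every $r$.
\end{prop}

\subsection{Preliminary lemmas}

\begin{lem}\label{root}
If $\G$ has decoys of order $k$, then for $\theta\in[0,1/2]$ and every cell $C$ of length $h$,
\[
\P_\theta\{C\text{ stops}\}\le\frac{1}{\eta h^k}\sup_{m\ge nh/4}R_m(\G)+\frac8{nh}.
\]
\end{lem}
\begin{proof}
Given $N(C)=m$, the counts of $C$ are multinomial with parameters $m$ and $Mg$, where $g$ is as in \eqref{decoy}. So $C$ stops with the same probability as the root does for a sample of size $m$ from $g$. When that root stops, the error is at least $\eta h^k$. The probability is therefore at most $R_m(\G)/(\eta h^k)$. Finally, $\E N(C)\ge nh/2$, so Chebyshev's inequality gives $\P_\theta\{N(C)<nh/4\}\le8/(nh)$.
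\end{proof}

The next lemma is Le Cam's two-point argument, applied within one cell. By the coins in $C$ we mean those of $C$ and its descendants.

\begin{lem}\label{two}
Let $1/2\le f\le2$, let $h\in[1/n,1/4]$ be a power of two, and put $\theta_h=1/(5\sqrt{nh})$. For each cell $C$ of length $h$ there are $\vartheta(C)\in\{0,\theta_h\}$ and an event $E_C$, determined by the data and coins in $C$, such that $\P_{\vartheta(C)}\{E_C\}\ge3/8$ and
\begin{equation}\label{twoeq}
R_n(\{f,f_{\theta_h}\})\ge\frac{\theta_h}4\sum_{\lambda(C)=h}\P_{\vartheta(C)}\{E_C,\ C\in T_n\}\int_C|f-1| .
\end{equation}
\end{lem}
\begin{proof}
Let $f_n^C$ be the output of the procedure when started at $C$. It depends only on the data and coins in $C$, and it equals $f_n$ on $C$ when $C\in T_n$. Replace each observation outside $C$ by a dummy symbol. The $\chi^2$-divergence of one such observation under $f_{\theta_h}$ from its law under $f$ is at most $2\theta_h^2h+2\theta_h^2h^2\le3\theta_h^2h$. By Pinsker's inequality, the two laws of the data in $C$ are within total variation $\sqrt{3nh\theta_h^2/2}<1/4$.

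Put $d=(\theta_h/2)\int_C|f-1|$ and $E=\{\int_C|f_n^C-f|\ge d\}$. On $E^c$ we have $\int_C|f_n^C-f_{\theta_h}|\ge d$. Since $\P_0\{E\}+\P_{\theta_h}\{E^c\}\ge3/4$, one of the pairs $(0,E)$ and $(\theta_h,E^c)$ can serve as $(\vartheta(C),E_C)$. Adding the risks at $f$ and $f_{\theta_h}$ gives \eqref{twoeq}.
\end{proof}

\begin{lem}\label{mix}
Partition $[0,1]$ into intervals $A$ with $np(A)\ge m$, and let $D$ be an interval with $np(D)\le\nu$. Let $\Phi$ be a function of the counts $N(A)$ and $\Psi$ a function of the set of data points in $D$, both with values in $[0,1]$. Then $|\mathrm{Cov}(\Phi,\Psi)|\le\nu^2/m+\nu/\sqrt m$.
\end{lem}
\begin{proof}See Appendix A1.\end{proof}

\subsection{Proof of Proposition \ref{lower}}

\emph{Case $k\ge1$.} The number $s=s_k$ lies in $(0,1/2)$ and solves
\begin{equation}\label{fix}
s=\frac{k}{2(k+s)}.
\end{equation}
Suppose that $R_n(\G)=o(n^{-s})$, and take a power of two $h\asymp n^{-s/(k+s)}$. Apply Lemma~\ref{root} to the ancestors of a cell $C$ of length $h$ and sum the geometric series. Uniformly in $C$ and $\theta$,
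\[
\P_\theta\{C\notin T_n\}\le o(1)\,(nh)^{-s}h^{-k}+\frac{8}{nh}=o(1).
\]
Now \eqref{twoeq} and \eqref{fix} give $R_n(\G)\gtrsim(nh)^{-1/2}\asymp n^{-s}$, a contradiction.

\medskip\noindent
\emph{Case $k=0$.} Here the union bound diverges, so we cut the path into nearly independent blocks. Suppose that $R_n(\G)=o(1/\log n)$. By Lemma~\ref{root}, a cell with $n\lambda(C)\in[2^j,2^{j+1})$ stops with probability at most $\pi_j$, where $\pi_j=o(1/j)$ does not depend on $n$, $\theta$ or the cell. Take a large constant $j_0$ such that $\pi_{j+1}+\dots+\pi_{4j}\le1/8$ for all $j\ge j_0$. Put $j_i=4^ij_0$ and $L=\lfloor\log_2n\rfloor$, with $n$ large.

Fix a cell $C$ with $n\lambda(C)\in[2^{j_0},2^{j_0+1})$, and let $C=D_{j_0}\subset D_{j_0+1}\subset\dots\subset D_L=[0,1]$ be its path to the root. We work under $\P_{\vartheta(C)}$. Let $A_0=E_C$. For $i\ge1$, let $A_i$ be the event that $D_j$ splits whenever $j_{i-1}<j\le\min(j_i,L)$. Then $\P\{A_i^c\}\le1/8$ for $i\ge1$. Put $u_i=\P\{A_0\cap\dots\cap A_i\}$.

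Let $i\ge1$ and $j_i<L$. The event $A_0\cap\dots\cap A_{i-1}$ depends on the data and coins in $D_{j_{i-1}}$. The event $A_{i+1}$ depends on other coins and on the counts in the grid of mesh $\lambda(D_{j_i})/\kappa$. Integrate out the coins and apply Lemma~\ref{mix} with $\nu=4\cdot2^{j_{i-1}}$ and $m=2^{4j_{i-1}}/(2\kappa)$. This gives
\[
u_{i+1}\ge u_i-\P\{A_0\cap\dots\cap A_{i-1}\cap A_{i+1}^c\}\ge u_i-\frac{u_{i-1}}8-c\,2^{-j_{i-1}},
\]
where $c$ depends only on $\kappa$. We may take $j_0$ so large that $c\,2^{-j_{i-1}}\le\frac3{32}2^{-i}$ for all $i\ge1$.

We have $u_0\ge3/8$ and $u_1\ge u_0-1/8\ge u_0/2$. If each of $u_1,\dots,u_i$ is at least half its predecessor, then both subtracted terms above are at most $u_i/4$, so $u_{i+1}\ge u_i/2$. At the first $i$ with $j_i\ge L$ we have $2^i\le2\sqrt L$, and thus
\[
\P\{E_C,\ C\in T_n\}=u_i\ge\frac3{16\sqrt L}.
\]
Since $\theta_h\asymp1$ at this level, \eqref{twoeq} gives $R_n(\G)\gtrsim1/\sqrt{\log n}$, a contradiction.\qed

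\subsection{Proof of Proposition \ref{exist}}

We may assume that $B\le2$.

\medskip\noindent\emph{Step 1: smooth members.}
The set $\mathcal K=\{cf:c\ge0,\ f\in\F\}$ is a closed convex cone. It is stable under $g\mapsto g(a+h\,\cdot)$ whenever $[a,a+h]\subseteq[0,1]$. If $g\in\mathcal K$ and $\zeta$ is a smooth probability density supported in $(0,1-h)$, then $x\mapsto\int\zeta(a)g(a+hx)\,da$ lies in $\mathcal K$, is smooth on $[0,1]$, and tends to $g$ in $L_1$ as $h\to1$. So smooth functions are dense in $\mathcal K$. Zooming in on one of them shows that $1\in\mathcal K$. Let
\[
\Sm=\{g\in\mathcal K\cap C^\infty[0,1]:\ \sup g\le B\inf g\}.
\]
This is a convex cone with the same stability. Its densities belong to $\F_B$ and take values in $[1/2,2]$. Every smooth member of $\mathcal K$ enters $\Sm$ after adding a constant. It follows that $\Sm$ is contained in no $\Pol_d$, and that $j\in J$ whenever $j\geq1$ and the $j$-th derivative has one sign throughout $\Sm$.

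\medskip\noindent\emph{Step 2: the dual cone.}
Let $K=M\Sm$, and let $\Xi$ be the compact set of unit vectors $\xi\in\mathbf R^\kappa$ with $\langle\xi,y\rangle\ge0$ for all $y\in K$. View $\xi$ as a step function, so that $\langle\xi,Mg\rangle=\int\xi g$, and put $m_j(\xi)=\int\xi(x)x^j\,dx/j!$. Since $M$ maps $\Pol_{\kappa-1}$ onto $\mathbf R^\kappa$, the first $j$ with $m_j(\xi)\ne0$ is smaller than $\kappa$. For this $j$, any $g\in\Sm$ and any $a\in[0,1)$,
\[
0\le\int\xi(x)g(a+hx)\,dx=m_j(\xi)g^{(j)}(a)h^j+O(h^{j+1})\qquad(h\to0).
\]
So $j\in J\cup\{0\}$, and hence $j\le k$. By compactness,
\begin{equation}\label{mom}
\inf_{\xi\in\Xi}\ \max_{j\le k}|m_j(\xi)|>0 .
\end{equation}

\medskip\noindent\emph{Step 3: the density $f$.}
Let $d=\kappa+r+1$ and take $g\in\Sm\setminus\Pol_{d-1}$. On an interval where $g^{(d)}$ does not vanish, the lower derivatives have finitely many zeros. So there is $a_0\in(0,1)$ with $g^{(j)}(a_0)\neq0$ for all $j\le d$. The functions
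\[
g_i(x)=g\big(a_0+2^{-i}(x-a_0)\big),\qquad 0\le i\le d,
\]
lie in $\Sm$. The matrix $(g_i^{(j)}(a_0))_{i,j\le d}=(2^{-ij}g^{(j)}(a_0))_{i,j\le d}$ is a Vandermonde matrix with rescaled columns, so it is invertible. Thus the $g_i$ are linearly independent. Also, the smallest singular value of $W(a)=(g_i^{(j)}(a))_{i\le d,\,j\le k}$ is bounded away from zero for $a$ near $a_0$.

Put $G=\sum_ig_i$. For $\xi\in\Xi$, the numbers $\int\xi(x)g_i(a+hx)\,dx$ are nonnegative. Their sum is therefore the $\ell_1$-norm of the vector they form. By Taylor's formula and \eqref{mom},
\[
\int\xi(x)G(a+hx)\,dx=\big\|W(a)\,(m_j(\xi)h^j)_{j\le k}\big\|_1+O(h^{k+1})\gtrsim h^k ,
\]
uniformly over $\xi\in\Xi$ and over sub-intervals $[a,a+h]$ of a short interval $I$ around $a_0$. Let $f\in\Sm$ be $G$ restricted to $I$ and rescaled to a density on $[0,1]$. It is not uniform, since $G'(a_0)\ne0$. As $1\in\Sm$, we have $f_\theta\in\Sm$ and $\int\xi\ge0$. So for some $c>0$,
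\begin{equation}\label{deep}
\langle\xi,M(f_\theta)_C\rangle\ge c\,\lambda(C)^k\qquad\text{for all $\xi\in\Xi$, $\theta\in[0,1/2]$ and cells $C$.}
\end{equation}

\medskip\noindent\emph{Step 4: the decoys.}
By \eqref{deep} and the bipolar theorem, the open ball of radius $c\lambda(C)^k$ around $M(f_\theta)_C$ lies in the closure of $K$. Since $K$ is convex, it lies in $K$.

The span of the $g_i$ has dimension $\kappa+r+2$, so it contains some $z\notin\Pol_r$ with $Mz=0$. Separating the coefficients by sign, write $z=u-u'$ with $u,u'\in\Sm$. Put $\epsilon=c\lambda(C)^k/(1+|Mu|)$. Then $M(f_\theta)_C-\epsilon Mu=Mv$ for some $v\in\Sm$. Both $v+\epsilon u$ and $v+\epsilon u'$ belong to $\Sm$ and have mass vector $M(f_\theta)_C$, so they are densities in $\F_B$. They differ by $\epsilon z$. Hence one of them is at distance at least $\epsilon\dist(z,\Pol_r)/2$ from $\Pol_r$, which is \eqref{decoy}.\qed

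\section{Upper bounds}

\subsection{Notation, setup and main propositions}

The logarithmic rate is attained by a randomized rule of the kind used in \cite{BD,DH}.

\begin{prop}\label{one}
Let $\varphi(N)=1$ for $N\le16$ and $\varphi(N)=4/\log_2N$ otherwise. The resulting histogram of complexity one has expected $L_1$ error $O(1/\log n)$, uniformly over any class of densities of uniformly bounded variation.
\end{prop}
\begin{proof}See Appendix A2.\end{proof}

The rest of this section proves the following.

\begin{prop}\label{upper}
Let $1\le k<\kappa$ and $0<t\le1/2$. Suppose that $f\le B$ and that $f^{(k)}$ has one sign. Then rule \eqref{rule} satisfies
\[
\E\Big\{\int_0^1|f_n-f|\Big\}\lesssim b_n+n^{-k/(2k+2t)},
\]
with $b_n=n^{-kt/(k+t)}$. One may take $b_n=n^{-t}$ if $f^{(m)}$ also has one sign for some $m>k$, and $b_n=0$ if $f\in\Pol_k$. The constants depend only on $\kappa,\gamma,t,B$ and $m$.
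\end{prop}

We have $S(C)=\sum_lw_C(X_l)$, where $w_C$ is a step function supported on $C$ with $|w_C|\le1$. In particular, a cell with at most one point stops, and $T_n$ is almost surely finite. Let $\mu$ be the measure $|f^{(k)}|$. For any interval $C$ of length $h$, put
\[
\Delta(C)=\Big|\int w_Cf\Big|,\qquad
\delta(C)=\int_{C^\circ}\dist(y,\partial C)^k\,\mu(dy),\qquad
e_j(C)=\inf_{q\in\Pol_j}\int_C|f-q| ,
\]
and
\[
\tau_h=h(nh)^{-t},\qquad \omega(C)=\min\big\{1,(\Delta(C)/\tau_h)^{1/(k+1)}\big\}.
\]
In sums over cells, $h$ always stands for $\lambda(C)$.

The map that sends a function to the member of $\Pol_{\kappa-1}$ with the same integrals over $C_1,\dots,C_\kappa$ fixes $\Pol_k$. The $L_1(C)$-norm of its output is at most a constant times the sum of the absolute values of these integrals. So, with $V(C)=\sum_i|N_i/n-p(C_i)|$,
\begin{equation}\label{dec}
\E\Big\{\int_0^1|f_n-f|\Big\}\lesssim
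\underbrace{\sum_Ce_k(C)\,\P\{C\text{ stops}\}}_{\rm(I)}
+\underbrace{\E\Big\{\sum_{C\text{ leaf}}V(C)\Big\}}_{\rm(II)} .
\end{equation}

\subsection{Preliminary lemmas}

The first lemma says that the statistic detects any departure from $\Pol_{k-1}$. Versions for $k=1,2$ appear in \cite{DH,DR}.

\begin{lem}\label{cert}
If $f$ is any integrable function whose $k$-th derivative has one sign inside an interval $C$, then $e_{k-1}(C)\lesssim\delta(C)\asymp\Delta(C)$, with constants that depend only on $\kappa$.
\end{lem}
\begin{proof}See Appendix A3.\end{proof}

\begin{lem}\label{sum}
For $0<\alpha\le1/2$, we have $\sum_Ch(nh)^{-\alpha}\omega(C)\lesssim n^{-\alpha k/(k+t)}$.
\end{lem}
\begin{proof}
We first show that at each level,
\begin{equation}\label{level}
\sum_{\lambda(C)=h}\Delta(C)^{1/(k+1)}\lesssim1 .
\end{equation}
Every interval $I$ has $\delta(I)\lesssim\Delta(I)\le B\lambda(I)$. This takes care of the two end cells. Each other cell lies in some $Q=[2^{-j-1},2^{-j}]$ with $j\ge1$, or in the mirror image of one. We have $\lambda(Q)^k\mu(Q)\le\delta([0,2^{1-j}])\lesssim\lambda(Q)$. Since $\Delta(C)\lesssim h^k\mu(C^\circ)$, H\"older's inequality bounds the contribution of the cells in $Q$ by a constant times
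\[
\big(\lambda(Q)^k\mu(Q)\big)^{1/(k+1)}\lesssim2^{-j/(k+1)}.
\]
Summing over $j$ gives \eqref{level}.

Put $h_*=n^{-t/(k+t)}$, so that $h^{k+1}/\tau_h=(h/h_*)^{k+t}$. By \eqref{level},
\[
h\sum_{\lambda(C)=h}\omega(C)\lesssim\min\big\{1,(h/h_*)^{(k+t)/(k+1)}\big\}.
\]
As $(k+t)/(k+1)>1/2\ge\alpha$, the level sums in the lemma decay geometrically on both sides of $h_*$. The total is $\lesssim(nh_*)^{-\alpha}$.
\end{proof}

\begin{lem}\label{stop}
For every cell, $\Delta(C)^2\,\P\{C\text{ stops}\}\lesssim\tau_h^2$.
\end{lem}
\begin{proof}
Write $p=p(C)\le Bh$. If $np\le1$, then $\Delta(C)\le p\le p^{1-t}n^{-t}\lesssim\tau_h$. Let $np>1$. If $C$ stops, then $n\Delta(C)\le|S-\E S|+\gamma N^{1-t}$. The variance of $S$ is at most $np$, and $\E N^{2-2t}\le(\E N^2)^{1-t}\le2(np)^{2-2t}$. Taking second moments gives $n^2\Delta(C)^2\,\P\{C\text{ stops}\}\lesssim(np)^{2-2t}$.
\end{proof}

\subsection{Upper bound for (I)}

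If $f\in\Pol_k$, then ${\rm(I)}=0$. In general, Lemmas~\ref{cert} and~\ref{stop} give
\begin{equation}\label{crude}
e_k(C)\,\P\{C\text{ stops}\}\lesssim\min\{\Delta(C),\tau_h\}\le\tau_h\,\omega(C).
\end{equation}
Lemma~\ref{sum} with $\alpha=t$ then yields ${\rm(I)}\lesssim n^{-kt/(k+t)}$.

Now suppose that $f^{(m)}$ has one sign for some $m>k$. We show that a whole level costs only $O(\tau_h)$. The function $f^{(m-1)}$ is monotone, and each integration at most doubles the number of monotone pieces. So $\psi=|f^{(k)}|$ is a function that is monotone on each of at most $2^m$ intervals covering $(0,1)$. Fix a level. A bounded number of its cells contain an endpoint of a piece, and each of these costs $O(\tau_h)$ by \eqref{crude}. For any other cell, put
\[
\delta_-(C)=\inf_C\psi\int_C\dist(y,\partial C)^k\,dy\le\delta(C).
\]
Subtract from $f$ a polynomial of degree $k$ that lowers $\psi$ by $\inf_C\psi$. Lemma~\ref{cert}, applied to the difference, gives $e_k(C)\lesssim\delta(C)-\delta_-(C)$. By Lemma~\ref{stop},
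\[
e_k(C)\,\P\{C\text{ stops}\}\lesssim\big(\delta(C)-\delta_-(C)\big)\min\Big\{1,\frac{\tau_h^2}{\delta(C)^2}\Big\}
\le\int_{\delta_-(C)}^{\delta(C)}\min\Big\{1,\frac{\tau_h^2}{z^2}\Big\}\,dz .
\]
Within one monotone piece, the intervals $(\delta_-(C),\delta(C))$ are disjoint. So these integrals add up to at most $2\tau_h$. Hence ${\rm(I)}\lesssim\sum_h\tau_h\lesssim n^{-t}$.

\subsection{Upper bound for (II)}

As in \cite{DH}, we separate balanced from unbalanced cells and use the Cauchy--Schwarz inequality. Call $C$ \emph{light} if $np(C)\le1$ and \emph{heavy} otherwise. A heavy cell is \emph{balanced} if
\[
\Delta(C)\le\eta_0\,p(C)^{1-t}n^{-t},
\]
and \emph{unbalanced} otherwise. Decisions at nested cells are dependent, and the next lemma accounts for this.

\begin{lem}\label{run}
There are $\eta_0>0$ and $\gamma_0\geq 2$, depending only on $\kappa$, such that for $\gamma\ge\gamma_0$, any $j$ consecutive balanced cells on a path all split with probability at most $8^{-j}$.
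\end{lem}
\begin{proof}See Appendix A4.\end{proof}

Put $Y(C)=V(C)$ for heavy cells and $Y(C)=N(C)/n+p(C)$ for light ones. In both cases $\E Y(C)^2\lesssim p(C)/n$. The sum of $V$ over the leaves inside a light cell $C$ is at most $Y(C)$. Thus
\[
{\rm(II)}\le\sum_C\E\{Y(C)\mathbf 1_{[C\in T_n]}\}\lesssim\sum_C\sqrt{\frac{p(C)}n}\sqrt{\P\{C\in T_n\}},
\]
where $C$ runs over the root and the children of heavy cells.

From such a $C$, climb as long as the parent is balanced. After $j\ge0$ steps we arrive at a cell $A$ that is the root or a child of an unbalanced cell. By Lemma~\ref{run}, $\P\{C\in T_n\}\le8^{-j}$. The cells $j$ generations below $A$ satisfy $\sum\sqrt{p(C)}\le2^{j/2}\sqrt{p(A)}$. Summing over $j$ and $A$, we get
\[
{\rm(II)}\lesssim\frac1{\sqrt n}+\sum_{C\text{ unbalanced}}\sqrt{\frac{p(C)}n}.
\]
An unbalanced cell has $(p(C)/h)^{1-t}\le\Delta(C)/(\eta_0\tau_h)$ and $p(C)/h\le B$. Since $1/(2-2t)\ge1/(k+1)$, it follows that $\sqrt{p(C)/h}\lesssim\omega(C)$. Lemma~\ref{sum} with $\alpha=1/2$ now gives ${\rm(II)}\lesssim n^{-k/(2k+2t)}$. Together with \eqref{dec}, this proves Proposition~\ref{upper}.\qed

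\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bounds in i) and ii) follow from Propositions~\ref{lower} and~\ref{exist}. If $m\in J$, the members of $\F_B$ have at most $2^m$ monotone pieces, so their variation is uniformly bounded. Proposition~\ref{one} gives the upper bound in i), since a rule of complexity one also has complexity $\kappa$. The upper bounds in ii) and iii) follow from Proposition~\ref{upper} and \eqref{fix}.

The lower bound in iii) is classical and holds for all estimates. Let $h=1/\lceil n^{1/(2k+1)}\rceil$. On each of $1/h$ equal intervals, add to the given density a smooth bump with zero integral, height $ch^k$ and either sign. For small $c$, all these densities lie in $\F_B$. Changing one sign moves the density by order $ch^{k+1}$ in $L_1$ and by $O(c^2/n)$ in squared Hellinger distance. Assouad's lemma \cite[Chapter~15]{DL} gives a risk $\gtrsim h^k$.
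\end{proof}

For the other two theorems, let $b=\min(B-1,1)/4$ and $f(x)=1+b(1/2-x)$.

\begin{proof}[Proof of Theorem \ref{uni}]
The upper bound is Proposition~\ref{one}. Each zoom $(f_\theta)_C$ is a decreasing linear density with values in $[1-b,1+b]$. Let $y$ be its average on $[0,1/\kappa]$. Replace it by $y-b$ on the left half of this interval and by $y+b$ on the right half. The result is a unimodal density bounded by $B$, with the same mass vector. The step of height $2b$ keeps it at a distance from $\Pol_r$ that is bounded below uniformly in $C$ and $\theta$. So the class has decoys of order zero, and Proposition~\ref{lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
The last assertion follows from Proposition~\ref{upper}. For the first, we may assume that $r\ge1$. Take a power of two $h\in[An^{-a},2An^{-a})$, where $A$ is a large constant and $n$ is large. For $\theta\in\{0,\theta_h\}$, the function
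\[
g(x)=f_\theta(x)+\frac{bh}{4\pi\kappa}\sin\frac{2\pi\kappa x}h
\]
belongs to $\mathcal M_B$. It has the same masses as $f_\theta$ on the grid of mesh $h/\kappa$. So for a cell $C$ of length $h$, the event $C\notin T_n$ has the same probability under $g$ and $f_\theta$. On this event $f_n$ is a single polynomial on $C$, and $\int_C|f_n-g|\gtrsim h^2$. Thus
\[
h\sum_{\lambda(C)=h}\P_\theta\{C\notin T_n\}\lesssim\frac{R_n(\mathcal M_B)}h\lesssim\frac1A .
\]
For large $A$, Markov's inequality shows that at least half of these cells have $\P_\theta\{C\notin T_n\}\le1/8$ for both values of $\theta$. The integral of $|f-1|$ over their union is at least $b/16$. By \eqref{twoeq}, $R_n(\mathcal L_B)\gtrsim\theta_h\asymp n^{-(1-a)/2}$.
\end{proof}

\section{Conclusion}

On a shape class, $\kappa$ counts can make use of a sign condition of order below $\kappa$. If there is none, the error is at best logarithmic. A further sign condition of order $\kappa$ or more raises the exponent from $k/(2k+1)$ to $s_k$, and no additional shape restriction can raise it further unless it increases $k$.

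Some cases remain open. For classes that fail the condition in Theorem~\ref{main}\,iii), we only know that the best exponent lies between $k/(2k+1)$ and $s_k$. Log-concave densities include the concave ones, so they need complexity at least three for a polynomial rate. We have not proved that three is enough. Finally, the lower bounds in Theorems~\ref{main} and~\ref{uni} compare different sample sizes, and are proved along an infinite sequence of $n$ only.

\section{Appendix A1: proof of Lemma \ref{mix}}

Put $\rho_A=p(A\cap D)/p(A)$. Given the counts, each of the $N(A)$ points of $A$ falls in $D$ independently with probability $\rho_A$, and then has density proportional to $f$ on $A\cap D$. Bernoulli and Poisson variables of mean $\rho$ are within total variation $\rho^2$. So the conditional law of the points in $D$ is within $\sum_AN(A)\rho_A^2$ of a Poisson process with intensity $N(A)f/p(A)$ on each $A\cap D$. That process is within $\sum_A|N(A)-np(A)|\rho_A$ of the Poisson process with intensity $nf$ on $D$. The sum of these two bounds has expectation at most
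\[
\sum_A\frac{(np(A\cap D))^2}{np(A)}+\sum_A\frac{np(A\cap D)}{\sqrt{np(A)}}\le\frac{\nu^2}m+\frac\nu{\sqrt m}.
\]
Let $c$ be the mean of $\Psi$ under the last process. The lemma follows from
\[
|\mathrm{Cov}(\Phi,\Psi)|=\big|\E\{(\Phi-\E\Phi)(\E\{\Psi\mid\text{counts}\}-c)\}\big|\le\E\big|\E\{\Psi\mid\text{counts}\}-c\big| .
\]

\section{Appendix A2: proof of Proposition \ref{one}}

The densities have a common bound $B$. We use \eqref{dec} with $\kappa=1$ and $k=0$.

Bounded variation gives $\sum_{\lambda(C)=h}e_0(C)\lesssim h$. So the levels with $h<n^{-1/4}$ contribute $O(n^{-1/4})$ to (I). The other levels have at most $2n^{1/4}$ cells in all. Those with $p(C)\le n^{-1/2}$ contribute $O(n^{-1/4})$, because $e_0(C)\le p(C)$. The rest have $\E\varphi(N(C))\lesssim1/\log n$ by Chebyshev's inequality. Hence ${\rm(I)}\lesssim1/\log n$.

For (II), let $L=\lceil\log_2n\rceil$, and say that a cell at depth $L-j$ has rank $j$. Fix $C$ of rank $j\ge0$. Let $H$ be the largest $i>j$ for which the ancestor of rank $i$ holds more than $4^i$ points, with $H=j$ if there is none. Markov's inequality gives $\P\{H=i\}\le B2^{-i}$ for $i>j$. Given the data, an ancestor of rank $i>H$ stops with probability at least $\min(1,2/i)$. Therefore
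\[
\P\{C\in T_n\}\le\E\exp\Big(-\sum_{i=H+1}^L\frac2i\Big)\le\E\Big\{\Big(\frac{H+1}{L+1}\Big)^2\Big\}\lesssim\frac{(j+1)^2}{L^2}.
\]
Put $Y(C)=V(C)$ for $j\ge1$. For $j=0$ put $Y(C)=N(C)/n+p(C)$, which bounds the sum of $V$ over all leaves inside $C$. In both cases $\E Y(C)^2\lesssim p(C)/n$. The cells of rank $j$ satisfy $\sum\sqrt{p(C)/n}\lesssim2^{-j/2}$. By the Cauchy--Schwarz inequality,
\[
{\rm(II)}\lesssim\sum_{j\ge0}2^{-j/2}\,\frac{j+1}L\lesssim\frac1L .
\]

\section{Appendix A3: proof of Lemma \ref{cert}}

By scaling and symmetry, assume that $C=[0,1]$ and $f^{(k)}=\mu\ge0$. Put
\[
T_y(x)=\frac{(x-y)^{k-1}}{(k-1)!}\big(\mathbf 1_{[x>y]}-\mathbf 1_{[y<1/2]}\big).
\]
Taylor's formula at $1/2$ gives $f=q+\int T_y\,\mu(dy)$ almost everywhere, with $q\in\Pol_{k-1}$. For fixed $x$, the sign of $T_y(x)$ does not change with $y$. Also $\int|T_y|=\min(y,1-y)^k/k!$. By Tonelli's theorem, $\int|f-q|=\delta(C)/k!$. This bounds $e_{k-1}(C)$ and shows that $\delta(C)$ is finite.

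The function $w_C$ is orthogonal to $\Pol_{k-1}$. By Fubini's theorem, $\int w_Cf=\int\Omega\,d\mu$, where
\[
\Omega(y)=\int_y^1w_C(x)\frac{(x-y)^{k-1}}{(k-1)!}\,dx .
\]
The $i$-th term of $S$ in \eqref{rule} contributes to $\Omega(y)$ a positive multiple of the $(k+1)$-th difference of $x\mapsto(x-y)_+^k$ over the knots $(i-1)/\kappa,\dots,(i+k)/\kappa$. As a function of $y$, this is a positive multiple of the B-spline of degree $k$ with these knots (de Boor, 1978 \cite{deBoor}). It is continuous, positive strictly between the extreme knots, and zero elsewhere. On the first and last knot intervals it is proportional to the $k$-th power of the distance to the extreme knot. The open supports cover $(0,1)$. Hence $\Omega(y)\asymp\min(y,1-y)^k$, and $\Delta(C)\asymp\delta(C)$.

\section{Appendix A4: proof of Lemma \ref{run}}

A balanced cell has $\Delta(C)\le\eta_0p(C)$. By Lemma~\ref{cert}, $\int_C|f-q|\le c_1\eta_0p(C)$ for some $q\in\Pol_{k-1}$. By equivalence of norms on $\Pol_{k-1}$, each half of $C$ carries at least a fraction $c_2>0$ of $\int_C|q|$. If $\eta_0\le1$ is small enough, each half therefore has probability at least $c_2p(C)/2$. So each half has probability at most $\varrho\,p(C)$, where $\varrho=1-c_2/2<1$.

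Let $D_1\supset\dots\supset D_j$ be the given cells, and put $m_i=np(D_i)>1$ and $a=\gamma/2-1\geq0$. We have $|\E S(D_i)|\le m_i^{1-t}$. Suppose that $D_i$ splits. If $N(D_i)\ge m_i/2$, then
\[
|S(D_i)-\E S(D_i)|\ge a\,m_i^{1-t}\ge a\sqrt{m_i}.
\]
Suppose instead that $N(D_i)<m_i/2$. Since $|S|\le N$, a split forces $N(D_i)>\gamma^{1/t}\ge\gamma^2$. So $m_i>\gamma^2$, and $m_i-N(D_i)>m_i/2\ge a\sqrt{m_i}$.

Thus, if all $j$ cells split, then for one of the $3^j$ choices of $z_i\in\{w_{D_i},-w_{D_i},-\mathbf 1_{D_i}\}$, the function $Z=\sum_iz_i/\sqrt{m_i}$ satisfies
\begin{equation}\label{dev}
\sum_{l=1}^n\big(Z(X_l)-\E Z(X_l)\big)\ge aj .
\end{equation}
Let $\Lambda=1/(1-\sqrt\varrho)$ and $D_{j+1}=\emptyset$. Since $m_{i+1}\le\varrho\,m_i$, we have $|Z|\le\Lambda/\sqrt{m_i}$ on $D_i\setminus D_{i+1}$. Hence $|Z|\le\Lambda$ and $n\E Z(X_1)^2\le\Lambda^2j$. Apply Chernoff's bound to $Z/\Lambda$, using $e^x\le1+x+x^2$ for $|x|\le1$. It shows that \eqref{dev} has probability at most $e^{j-aj/\Lambda}$. It remains to choose $\gamma_0$ so that $3e^{1-a/\Lambda}\le1/8$ for $\gamma\ge\gamma_0$.

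\end{document}
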